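# Joint Probability that a Linear Program Recovers Several Sign Vectors from the Same Gaussian Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $m\times n$ matrix $A$ in general position, the number of vectors $x\in\{-1,1\}^n$ that $\ell_\infty$ minimization recovers from $Ax$ is known and does not depend on $A$. We ask for the probability that two given vectors are both recovered. For standard Gaussian $A$, we find its limit in closed form throughout the critical window $m=n/2+O(\sqrt n)$. The formula comes from a multivariate central limit theorem for the numbers of Gaussian equations needed for the null space to miss each of a fixed number of closed convex cones. The cones are arbitrary, and fluctuations are measured on the scale of the square root of their largest statistical dimension. The covariance is the value of a maximization in one variable and is never negative. We also show that the probability for two vectors, unlike that for one, depends on the distribution of the matrix.

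**Keywords:** unique integer solution, linear programming, Wendel's theorem, convex cones, noise stability

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ and $x\in\{-1,1\}^n$. We say that $A$ *recovers* $x$ if $x$ is the only solution of the linear program

$$\min_y\ \|y\|_\infty\quad\text{s.t.}\quad Ay=Ax. \tag{1}$$

Mangasarian and Recht [15] showed that this happens exactly when

$$\operatorname{diag}(x)A^Tr>0\quad\text{for some } r\in\mathbb R^m. \tag{2}$$

Suppose that $A$ is in *general position*, meaning that every $m$ columns are linearly independent. They deduced from Wendel's theorem [21] that $A$ recovers exactly $2^np_{m,n}$ sign vectors, where

$$p_{m,n}=2^{-n+1}\sum_{i=0}^{m-1}\binom{n-1}{i}. \tag{3}$$

Thus for $m=n/2$ every such matrix recovers half of the sign vectors. The count does not say which half. If $A$ recovers $x$, how likely is it to recover another vector $x'$?

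Suppose that $A$ is standard Gaussian, $m=n/2+o(\sqrt n)$ and $x^Tx'/n\to\rho$. We show that both vectors are recovered with probability tending to $\frac14+\frac1{2\pi}\arcsin R(\rho)$. Here $R(0)=0$, and otherwise

$$R(\rho)=\frac{\theta+\sin\theta\cos\theta}{\theta+\cot\theta},\qquad\text{where}\quad|\rho|=\frac{\pi/2}{\theta+\cot\theta},\quad 0<\theta\le\frac\pi2. \tag{4}$$

The earlier results known to us concern one recovery event at a time. Formula (3) also appears in [9, 10], and variants cover correlated columns [19] and signs that depend on the columns [13]. The threshold for low-degree Walsh matrices is found in [3]. For a general convex cone, Amelunxen, Lotz, McCoy and Tropp [2] located the transition, and McCoy and Tropp [16] computed the variance that governs its width. The closest work is that of Goldstein, Nourdin and Peccati [11], who proved that this transition has a Gaussian profile. These results on cones rest on the Crofton formula, which does not give the joint probability that one random subspace misses two cones. Our principal result extends the variance formula of [16] and the limit theorem of [11] to several cones in arbitrary relative position.

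Several of our tools are borrowed. We study a signed version of Renegar's distance to ill-posedness [18, 1]. We obtain a limit theorem from inner products of solutions to correlated problems, as Chen, Dey and Panchenko [8] did for spin glasses using the method of [7]. Approximate solutions come from a message passing iteration, analyzed by Bolthausen's conditioning argument [5]. Such iterations with convex projections appear in [4], and first-order limits for two regression estimators with a common matrix appear in [6].

Section 2 proves the theorem for cones. Section 3 derives (4) and shows how well least squares predicts the outcome of (1). Section 4 shows that other matrices in general position give different answers. Section 5 lists numerical values, and Section 6 concludes.

Our notation is as follows. The Euclidean inner product and norm, of vectors or of matrices, are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. A standard Gaussian vector or matrix has independent $N(0,1)$ entries. The vectors $g,g'$ are independent and standard Gaussian, and $g_c=cg+\sqrt{1-c^2}\,g'$ for $|c|\le1$. All cones are closed and convex. The polar of $C$ is $C^\circ$, and $\Pi_C$ is the projection onto $C$. "With high probability" means with probability tending to 1, and $O_P,o_P$ denote orders in probability.

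## 2. Conic Formulation and Joint Law of the Number of Equations

The vector $x$ is the only solution of (1) exactly when no other point of $[-1,1]^n$ is feasible, that is, when

$$\ker A\cap C_x=\{0\},\qquad C_x=\{z: x_iz_i\ge0\text{ for all }i\}. \tag{5}$$

Draw an infinite sequence of independent standard Gaussian rows. For a cone $C\subset\mathbb R^n$, let $M(C)$ be the least $m$ such that the null space of the first $m$ rows meets $C$ only at $0$. The same rows are used for every cone. The first $m$ rows recover $x$ exactly when $M(C_x)\le m$.

We shall use the standard facts that $y=\Pi_Cy+\Pi_{C^\circ}y$, that $\|\Pi_Cy\|^2$ has gradient $2\Pi_Cy$, and that

$$\|\Pi_Cy\|=\operatorname{dist}(y,C^\circ)=\max\{\langle y,z\rangle: z\in C,\ \|z\|\le1\}, \tag{6}$$

$$\|\Pi_Cy-\Pi_Cy'\|^2\le\langle y-y',\Pi_Cy-\Pi_Cy'\rangle. \tag{7}$$

By (6), the function $\|\Pi_C(\cdot)\|$ is sublinear. Define

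$$\delta(C)=E\|\Pi_Cg\|^2,\qquad \mu(C)=E\,\Pi_Cg,\qquad \Psi_{C,D}(c)=E\langle\Pi_Cg,\Pi_Dg_c\rangle. \tag{8}$$

The number $\delta(C)$ is the statistical dimension of $C$. The asymptotic covariance of $M(C)$ and $M(D)$ will turn out to be

$$\Sigma(C,D)=\max_{|c|\le1}\Big\{4\int_0^c\Psi_{C,D}(t)\,dt-2\max\big(\delta(C),\delta(D)\big)\,c^2\Big\}. \tag{9}$$

For locally Lipschitz functions $F,G$ whose gradients grow at most linearly, Gaussian interpolation gives

$$\operatorname{Cov}\big(F(g),G(g_c)\big)=\int_0^cE\langle\nabla F(g),\nabla G(g_t)\rangle\,dt. \tag{10}$$

This implies the Poincaré inequality $\operatorname{Var}F\le E\|\nabla F\|^2$. It also shows that the first term in (9) equals $\operatorname{Cov}(\|\Pi_Cg\|^2,\|\Pi_Dg_c\|^2)$.

Let $\omega_i(C)$ be the mean squared norm of the Hermite component of degree $i$ of $\Pi_Cg$. By (7), the Jacobian satisfies $\|\nabla\Pi_C\|^2\le\operatorname{tr}\nabla\Pi_C$ almost everywhere. Integration by parts gives $E\operatorname{tr}\nabla\Pi_C(g)=\delta(C)$. Hence

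$$\omega_0=\|\mu\|^2,\qquad\sum_i\omega_i=\delta,\qquad\sum_i i\,\omega_i\le\delta. \tag{11}$$

The function $\Psi_{C,D}$ is a power series whose $i$-th coefficient has absolute value at most $\sqrt{\omega_i(C)\omega_i(D)}$. It is therefore Lipschitz with constant $\bar\delta=\max(\delta(C),\delta(D))$. So the objective in (9) lies between $4\Psi_{C,D}(0)c-4\bar\delta c^2$ and $4\Psi_{C,D}(0)c$. For $\bar\delta>0$ this gives

$$\langle\mu(C),\mu(D)\rangle^2/\bar\delta\ \le\ \Sigma(C,D)\ \le\ 4\,|\langle\mu(C),\mu(D)\rangle|. \tag{12}$$

When $C=D$ the objective is nondecreasing, because $\Psi_{C,C}(1)=\delta(C)$. Thus $\Sigma(C,C)=\operatorname{Var}\|\Pi_Cg\|^2-2\delta(C)$.

We need two known theorems.

**THEOREM 1 [2, 16, 11]** *Let $\xi_C$ be the random integer whose distribution is given by the conic intrinsic volumes of $C$. It has mean $\delta(C)$ and variance $\tau^2=\operatorname{Var}\|\Pi_Cg\|^2-2\delta(C)$, and*

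$$P(\xi_C\ge m+1)\le P(M(C)>m)\le P(\xi_C\ge m). \tag{13}$$

*If $\delta(C)\to\infty$ and $\liminf\tau^2/\delta(C)>0$ along a sequence of cones, then $(\xi_C-\delta(C))/\tau$ converges in distribution to $N(0,1)$.*

**THEOREM 2 [12, 20]** *Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be compact, let $F$ be continuous on $X\times Y$, and let $A,g,h$ be independent and standard Gaussian. Then for every real $\lambda$,*

$$P\Big(\min_{z\in X}\max_{r\in Y}\big[\langle r,Az\rangle+F\big]<\lambda\Big)\le2P\Big(\min_{z\in X}\max_{r\in Y}\big[\|z\|\langle h,r\rangle+\|r\|\langle g,z\rangle+F\big]\le\lambda\Big). \tag{14}$$

In the next four lemmas, $A$ is a standard Gaussian $m\times n$ matrix and $m\to\infty$. The dimension $n$ and the cones may depend on $m$. We assume that each cone satisfies, for a fixed $\kappa>0$,

$$\delta(C)/m\to1,\qquad\|\mu(C)\|^2\ge\kappa\,\delta(C). \tag{15}$$

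This assumption will be removed afterwards.

Put $\psi_{C,D}=\Psi_{C,D}/\sqrt{\delta(C)\delta(D)}$. This function maps $[-1,1]$ into itself. By (11) and (15), its linear coefficient is at most $1-\kappa$ in absolute value, and so

$$|\psi_{C,D}'(c)|\le1-\kappa(1-|c|). \tag{16}$$

Every sequence of such functions has a uniformly convergent subsequence. By (16), the limit strictly decreases distances. It therefore has a unique fixed point, to which its iterates converge uniformly. When $C=D$ the fixed point is $1$.

We measure how far $A$ is from changing the outcome by

$$f_C=\sigma_+-\sigma_-,\qquad\sigma_+(A)=\min_{z\in C,\ \|z\|=1}\|Az\|,\qquad\sigma_-(A)=\min_{\|r\|=1}\|\Pi_C(-A^Tr)\|. \tag{17}$$

Both $\sigma_+$ and $\sigma_-$ are 1-Lipschitz. Call two unit vectors $z\in C$ and $r\in\mathbb R^m$ an *$\varepsilon$-pair* for $C$ if

$$\|Az\|\le\varepsilon\sqrt m,\qquad\|\Pi_C(-A^Tr)\|\le\varepsilon\sqrt m. \tag{18}$$

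For $C=C_x$, the vector $z$ nearly violates (5), while $r$ nearly satisfies (2).

**Lemma 3 Gradient of $f_C$** *Let $m$ be large. Then $f_C(A)>0$ if and only if $\ker A\cap C=\{0\}$. For almost every $A$ we have $\nabla f_C(A)=rz^T$, where $(z,r)$ is an $\varepsilon$-pair for every $\varepsilon$ for which an $\varepsilon$-pair exists.*

**Proof:** Suppose that $\sigma_+>0$. If $AC=\mathbb R^m$, then each $z\in C$ has a partner $z'\in C$ with $A(z+z')=0$, which forces $z'=-z$. Then $C$ is a subspace, contrary to $\mu(C)\ne0$. So the convex cone $AC$ lies in a closed halfspace, and $\sigma_-=0$. This proves the first claim and shows that $|f_C|=\max(\sigma_+,\sigma_-)$.

Next we show that $\{f_C=0\}$ is a null set. Let $L=C\cap(-C)$. Since $\dim L\le\delta(C)-\|\mu(C)\|^2<m$, almost every $A$ is injective on $L$. Take such an $A$ with $f_C(A)=0$, and a unit vector $r$ with $-A^Tr\in C^\circ$. The cone $C\cap L^\perp$ is pointed, so some $v\in L^\perp$ satisfies $\langle v,y\rangle\ge\operatorname{dist}(y,L)$ for all $y\in C$. For unit $y\in C$ and $t>0$, it follows that
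$$\|(A+trv^T)y\|\ge t\operatorname{dist}(y,L).$$
When $\operatorname{dist}(y,L)$ is small and $t\le1$, the left side is also bounded below by a positive constant, by injectivity on $L$. Hence $f_C(A+trv^T)$ is at least a positive multiple of $t$ for small $t>0$. But a Lipschitz function has zero gradient at almost every point of a level set. So $\{f_C=0\}$ is null.

Now let $f_C$ be differentiable at $A$. If $\sigma_+>0$, take a minimizer $z$ and set $r=Az/\sigma_+$. The function $B\mapsto\|Bz\|$ touches $\sigma_+$ from above at $A$, so $\nabla f_C=rz^T$. For $y\in C$ and $t\ge0$ we have $\|A(z+ty)\|^2\ge\sigma_+^2\|z+ty\|^2$. Differentiating at $t=0$ gives $\langle-A^Tr,y\rangle\le\sigma_+\|y\|$. Hence $\|\Pi_C(-A^Tr)\|\le\sigma_+$.

If $\sigma_->0$, take a minimizer $r$ and set $z=\Pi_C(-A^Tr)/\sigma_-$. The same touching argument gives $\nabla f_C=rz^T$, and stationarity of $r$ on the sphere gives $Az=-\sigma_-r$.

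In both cases the two norms in (18) are at most $|f_C(A)|$. This is at most $\varepsilon\sqrt m$ whenever an $\varepsilon$-pair exists. ∎

**Lemma 4 Near Uniqueness of Pairs** *Fix $0<\varepsilon<1$. With high probability, any two $\varepsilon$-pairs $(z,r)$ and $(z',r')$ for $C$ satisfy $\|z-z'\|^2\le64\sqrt\varepsilon/\kappa$ and $\|r-r'\|^2\le64\sqrt\varepsilon/\kappa$.*

**Proof:** Write $\Pi=\Pi_C$, $\mu=\mu(C)$ and $b=\|\mu\|^2/m$, so that $\kappa/2\le b\le1+o(1)$. Let $s=\pm\sqrt\varepsilon$. By the Poincaré inequality, $\|\Pi g\|^2=m+o_P(m)$ and $\langle\Pi g,\mu\rangle=bm+o_P(m)$. Hence
$$\|\Pi g+s\mu\|\le\sqrt m\,\big(1+sb+s^2b/2+o_P(1)\big).$$

Apply Theorem 2 to the minimum of $\|Az\|-s\langle\mu,z\rangle$ over unit $z\in C$. After $g$ is replaced by $-g$, the comparison problem has value at least $\|h\|-\|\Pi(g+s\mu)\|$. By (6), this is at least $\|h\|-\|\Pi g+s\mu\|$. So with high probability,

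$$s\big(\langle\mu,z\rangle/\sqrt m-b\big)\le\|Az\|/\sqrt m+s^2\qquad\text{for all unit } z\in C. \tag{19}$$

Next apply Theorem 2 to $-A^T$. Minimize over unit $r$, and maximize $\langle-A^Tr,y\rangle$ over $y=z+s\mu/\sqrt m$ with $z\in C$ and $\|z\|\le1$. In the comparison problem, the choice $z=\Pi g/\|\Pi g\|$ gives a value of at least
$$\langle g,y\rangle-\|h\|\,\|y\|\ge-\sqrt m\,\big(sb+s^2b/2+o_P(1)\big).$$
So with high probability,

$$s\big(\langle A\mu,r\rangle/m-b\big)\le\|\Pi(-A^Tr)\|/\sqrt m+s^2\qquad\text{for all unit } r. \tag{20}$$

By homogeneity, (19) for both signs of $s$ gives
$$\big|\langle\mu,z\rangle/\sqrt m-b\|z\|\big|\le\|Az\|/\sqrt{\varepsilon m}+\sqrt\varepsilon\,\|z\|\qquad\text{for all }z\in C.$$
Apply this to $z$, $z'$ and $z+z'$. We get $b\|z+z'\|\ge2b-8\sqrt\varepsilon$, and hence $\|z-z'\|^2=4-\|z+z'\|^2\le32\sqrt\varepsilon/b$. The same argument applies to $r$ and $r'$, by (20) and sublinearity. ∎

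It is therefore enough to construct one pair for each cone and to compute the angles between these.

**Lemma 5 Pairs for Two Cones** *Suppose that $\psi_{C_1,C_2}\to\psi$ uniformly, and let $q$ be the fixed point of $\psi$. Fix $\varepsilon>0$. With high probability there are $\varepsilon$-pairs $(z_j,r_j)$ for $C_j$, $j=1,2$, such that $\langle z_1,z_2\rangle$ and $\langle r_1,r_2\rangle$ are both within $\varepsilon$ of $q$.*

**Proof:** Write $\Pi_j=\Pi_{C_j}$. By passing to subsequences, we may assume that each $\psi_{C_j,C_l}$ has a uniform limit $\psi_{jl}$. Fix an integer $\nu$, to be chosen below. We reveal $A$ in $T=2\nu+2$ steps, one for each of the unit vectors $w_1^0,w_2^0,\dots,w_1^\nu,w_2^\nu$. Each of these vectors will be determined by the earlier steps.

At step $i$, choose a unit vector $v_i$ orthogonal to $v_1,\dots,v_{i-1}$ such that the current $w$ lies in the span of $v_1,\dots,v_i$. Reveal $Av_i$. Write its component orthogonal to $u_1,\dots,u_{i-1}$ as $\chi_iu_i$, with $\chi_i>0$ and $\|u_i\|=1$. Then reveal $A^Tu_i$.

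Given the earlier steps, the block of $A$ between the orthogonal complements of the earlier $v$'s and $u$'s is standard Gaussian. So $\chi_i^2$ is chi-square with $m-i+1$ degrees of freedom. Also, $\chi_iv_i-A^Tu_i$ is conditionally a standard Gaussian vector in the orthogonal complement of $v_1,\dots,v_i$. Add to it independent $N(0,1)$ coordinates along $v_1,\dots,v_i$, and call the result $h_i$. Then $h_1,\dots,h_T$ are independent standard Gaussian vectors. The matrices $U,V,H$ with columns $u_i,v_i,h_i$ satisfy

$$A^TU=\sqrt m\,V-H+O_P(1),\qquad AV=UU^TAV. \tag{21}$$

Let $w_j^0$ be any unit vector in $C_j$. Write $w_j^s=Va_j^s$ with $a_j^s\in\mathbb R^T$ a unit vector, and put

$$w_j^{s+1}=\Pi_j(Ha_j^s)\big/\|\Pi_j(Ha_j^s)\|. \tag{22}$$

If the denominator vanishes, take $w_j^0$ instead. The vector $Ha_j^s$ is known once the step for $w_j^s$ is complete, so this choice is allowed.

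We claim that, uniformly over unit vectors $a,a'\in\mathbb R^T$,

$$\langle\Pi_j(Ha),\Pi_l(Ha')\rangle/m=\psi_{jl}(\langle a,a'\rangle)+o_P(1), \tag{23}$$

$$H^T\Pi_j(Ha)/m=a+o_P(1). \tag{24}$$

For fixed $a,a'$, the inner product in (23) has mean $\Psi_{C_j,C_l}(\langle a,a'\rangle)$. Its variance is $O(m)$ by the Poincaré inequality. By sublinearity, $K=\max_{j,\|a\|=1}\|\Pi_j(Ha)\|$ is $O_P(\sqrt m)$. By (6), $\|H^Ty\|\le K\|y\|$ for $y\in C_j$. Hence (7) gives
$$\|\Pi_j(Ha)-\Pi_j(Ha')\|^2\le2K^2\|a-a'\|,$$
and a finite net proves (23). In particular, the convex function $a\mapsto\|\Pi_j(Ha)\|^2/(2m)$ converges in probability to $\|a\|^2/2$, uniformly on bounded sets. By convexity its gradient converges uniformly on the unit sphere, which is (24).

By (22) and (23),
$$\langle w_j^{s+1},w_l^{s'+1}\rangle=\psi_{jl}\big(\langle w_j^s,w_l^{s'}\rangle\big)+o_P(1).$$
The iterates of $\psi_{12}$ converge uniformly to $q$, and those of $\psi_{jj}$ to $1$. We can therefore choose $\nu$ so that, with high probability,
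$$|\langle w_1^s,w_2^s\rangle-q|\le\varepsilon\quad(s=\nu-1,\nu),\qquad\|w_j^\nu-w_j^{\nu-1}\|\le\varepsilon/2\quad(j=1,2).$$

Set $z_j=w_j^\nu$ and $r_j=Ua_j^{\nu-1}$. These have the required inner products. With $a=a_j^{\nu-1}$ and $a'=a_j^\nu$, equations (21)–(24) give
$$-A^Tr_j=\Pi_{C_j^\circ}(Ha)+\sqrt m\,V(a'-a)+o_P(\sqrt m),$$
$$\|Az_j\|=\|U^TAz_j\|=\sqrt m\,\|a'-a\|+o_P(\sqrt m).$$
Since $\|a'-a\|\le\varepsilon/2$, both inequalities in (18) hold with high probability. ∎

**Lemma 6 Joint Law of the $f_C$** *Fix $k$, and suppose that $\Sigma(C_j,C_l)/m\to S_{jl}$ for $j,l\le k$. Then the vector with components $2(f_{C_j}-Ef_{C_j})$ converges in distribution to $N(0,S)$.*

**Proof:** We may again assume that $\psi_{C_j,C_l}\to\psi_{jl}$ uniformly. Fix $j,l$, possibly equal, and $0<t<1$. Let $A'$ be an independent copy of $A$, and put $A(t)=tA+\sqrt{1-t^2}\,A'$. Define isometries of $\mathbb R^n$ into $\mathbb R^{2n}$ by
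$$J_1z=(z,0),\qquad J_2z=(tz,\sqrt{1-t^2}\,z).$$
The standard Gaussian matrix $G=[A\ \ A']$ satisfies $GJ_1=A$ and $GJ_2=A(t)$.

We have $\Pi_{JC}=J\Pi_CJ^T$ for an isometry $J$, and $J_1^TJ_2=tI$. So the cones $J_1C_j$ and $J_2C_l$ satisfy (15), and their limiting function $\psi$ is $c\mapsto t\psi_{jl}(tc)$. Let $q(t)$ be its fixed point. Also, $(z,r)$ is an $\varepsilon$-pair for $A$ and $C_j$ exactly when $(J_1z,r)$ is one for $G$ and $J_1C_j$. The same holds for $A(t)$, $C_l$ and $J_2$.

Write $\nabla f_{C_j}(A)=rz^T$ and $\nabla f_{C_l}(A(t))=r'z'^T$ as in Lemma 3. Since $\varepsilon$ is arbitrary, Lemmas 3–5 show that $\langle r,r'\rangle$ and $t\langle z,z'\rangle$ both tend to $q(t)$ in probability. Hence

$$\big\langle\nabla f_{C_j}(A),\nabla f_{C_l}(A(t))\big\rangle\to q(t)^2/t\quad\text{in probability}. \tag{25}$$

The left side is at most 1 in absolute value.

To integrate (25) over $t$, put
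$$\Lambda(t)=\max_{|c|\le1}\Big\{\int_0^c\psi_{jl}-\frac{c^2}{2t^2}\Big\}.$$
This function is continuous on $(0,1]$, and $0\le\Lambda(t)\le t^2/2$. For $t<1$ the objective is strictly concave, with stationary point $c=tq(t)$. The envelope theorem gives $\Lambda'(t)=q(t)^2/t$. Therefore
$$\int_0^1\frac{q(t)^2}{t}\,dt=\Lambda(1)=\frac{S_{jl}}4.$$

Now fix $\beta\in\mathbb R^k$, and let $F=2\sum_j\beta_j(f_{C_j}-Ef_{C_j})$. By bounded convergence, $\int_0^1\langle\nabla F(A),\nabla F(A(t))\rangle\,dt$ tends to $\beta^TS\beta$ in $L^1$. Apply (10) to $e^{i\lambda F}$ and $F$. The characteristic function $\phi$ of $F$ then satisfies
$$\phi'(\lambda)=-\lambda\big(\beta^TS\beta\,\phi(\lambda)+o(1)\big),$$
uniformly in $\lambda$. So $\phi(\lambda)\to\exp(-\lambda^2\beta^TS\beta/2)$. ∎

We come to the principal result, in which (15) is no longer assumed.

**Proposition 7 Joint Law of the Number of Equations** *Fix $k$, and consider a sequence of $k$-tuples of closed convex cones $C_1,\dots,C_k\subset\mathbb R^n$, where $n$ may vary. Suppose that $\delta(C_j)\le N$ for all $j$, that $N\to\infty$, and that $\Sigma(C_j,C_l)/N\to S_{jl}$. Then*

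$$\left(\frac{M(C_j)-\delta(C_j)}{\sqrt N}\right)_{j\le k}\ \longrightarrow\ N(0,S)\quad\text{in distribution}. \tag{26}$$

**Proof:** Suppose that $S_{jj}=0$. Then the $j$-th component tends to $0$ in probability, by Theorem 1 and Chebyshev's inequality. Also, (12) gives $\|\mu(C_j)\|^2=o(N)$, and then $S_{jl}=0$ for all $l$. We discard such indices. For the remaining ones, (12) shows that $\|\mu(C_j)\|^2$ and $\delta(C_j)$ are both of order $N$.

Fix real numbers $\lambda_j$, and put
$$m_j=\lfloor\delta(C_j)+\lambda_j\sqrt N\rfloor,\qquad m=\max_jm_j,\qquad d_j=m-m_j,\qquad d=\max_jd_j.$$
Let $\tilde C_j=C_j\times\mathbb R^{d_j}\times\{0\}^{d-d_j}$, and let $[A\ \ B]$ be a standard Gaussian $m\times(n+d)$ matrix. Almost surely, its null space meets $\tilde C_j$ only at $0$ exactly when no nonzero $z\in C_j$ has $Az$ in the span of the first $d_j$ columns of $B$. The orthogonal complements of these spans are nested, are independent of $A$, and have dimensions $m_j$. By rotation invariance, these events have the same joint law as the events $\{M(C_j)\le m_j\}$.

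We have $\delta(\tilde C_j)=m+O(\sqrt N)$ and $\|\mu(\tilde C_j)\|=\|\mu(C_j)\|$, so the new cones satisfy (15). Moreover,
$$\Psi_{\tilde C_j,\tilde C_l}(c)=\Psi_{C_j,C_l}(c)+\big(m-\max(m_j,m_l)\big)c.$$
Substitution in (9) gives $\Sigma(\tilde C_j,\tilde C_l)=\Sigma(C_j,C_l)+O(\sqrt N)$.

Apply Lemma 6 along subsequences on which $m/N$ converges. It shows that the vector with components
$$Y_j=-2\sqrt{m/N}\,\big(f_{\tilde C_j}-Ef_{\tilde C_j}\big)$$
converges to $N(0,S)$. By Lemma 3, the events above have the form $\{Y_j<y_j\}$ for deterministic numbers $y_j$. By Theorem 1, the $j$-th event has probability tending to $P(N(0,S_{jj})\le\lambda_j)$. Hence $y_j\to\lambda_j$, and the joint distribution functions in (26) converge. ∎

By (12), every $S_{jl}$ is nonnegative, and $S_{jl}=0$ exactly when $\langle\mu(C_j),\mu(C_l)\rangle=o(N)$. So in this limit two thresholds are never negatively correlated, and a single inner product decides whether they are independent.

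## 3. Probability that the Linear Program (1) Recovers Several Sign Vectors

For the cones (5), the maximization (9) can be solved explicitly.

**Proposition 8 Joint Recovery with a Gaussian Matrix** *Fix $k$, and let $x^1,\dots,x^k\in\{-1,1\}^n$ be deterministic, with $\langle x^j,x^l\rangle/n\to\rho_{jl}$ as $n\to\infty$. Let $A$ be standard Gaussian, with $(2m-n)/\sqrt n\to\lambda\in\mathbb R$. Then*

$$P(A\text{ recovers all of }x^1,\dots,x^k)\to P(Z_1\le\lambda,\dots,Z_k\le\lambda), \tag{27}$$

*where $Z$ is centered Gaussian with $EZ_jZ_l=R(\rho_{jl})$, and $R$ is given by (4).*

**Proof:** The $i$-th component of $\Pi_{C_x}g$ is $(g_i+x_i|g_i|)/2$, so $\delta(C_x)=n/2$. For two standard normal variables with correlation $c$, the expected product of their absolute values is
$$\gamma(c)=\tfrac2\pi\big(\sqrt{1-c^2}+c\arcsin c\big).$$
With $\rho=\langle x,x'\rangle/n$ we get $\Psi_{C_x,C_{x'}}(c)=\frac n4(c+\rho\gamma(c))$. Hence

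$$\frac4n\,\Sigma(C_x,C_{x'})=\max_{|c|\le1}\Big\{\frac{2\rho}\pi\Big(3c\sqrt{1-c^2}+(1+2c^2)\arcsin c\Big)-2c^2\Big\}. \tag{28}$$

The right side is continuous and even in $\rho$, and it vanishes at $\rho=0$. The objective is concave, with derivative $4(\rho\gamma(c)-c)$. For $\rho>0$ and $c=\sin\theta$, this derivative vanishes when $\rho=(\pi/2)/(\theta+\cot\theta)$. The maximum is then
$$\frac{3\sin\theta\cos\theta+\theta+2\theta\sin^2\theta}{\theta+\cot\theta}-2\sin^2\theta=R(\rho).$$
Proposition 7 with $N=n$ shows that the variables $(2M(C_{x^j})-n)/\sqrt n$ converge jointly to $Z$. ∎

For $k=2$ and $\lambda=0$, the right side of (27) is $\frac14+\frac1{2\pi}\arcsin R(\rho_{12})$, as announced.

The ratio $R(\rho)/\rho^2$ equals $\frac4{\pi^2}(\theta+\sin\theta\cos\theta)(\theta+\cot\theta)$. Its derivative in $\theta$ is $\frac2{\pi^2}\cot^2\theta\,(\sin2\theta-2\theta\cos2\theta)$, which is positive on $(0,\pi/2)$. Therefore

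$$\frac8{\pi^2}\rho^2<R(\rho)<\rho^2\qquad\text{for }0<|\rho|<1. \tag{29}$$

Proposition 7 can also compare different procedures applied to the same vector. Let $\hat x$ be the solution of $Ay=Ax$ with least Euclidean norm. It can be computed from $A$ and $Ax$ without linear programming.

**Proposition 9 Least Squares Predicts the Outcome** *Let $A$ be standard Gaussian with $m=n/2+o(\sqrt n)$, and let $x\in\{-1,1\}^n$ be deterministic. The rule that predicts recovery exactly when $\|\hat x\|^2>n/2$ is correct with probability tending to*

$$\frac12+\frac1\pi\arcsin\frac{\sqrt8}\pi\approx0.857. \tag{30}$$

**Proof:** Let $K_x=\{z:\langle z,x\rangle\ge\|z\|\sqrt{n/2}\}$. The vector $x-\hat x$ is the projection of $x$ onto $\ker A$. So $\|\hat x\|^2>n/2$ exactly when $\ker A\cap K_x=\{0\}$. The cone $K_x$ is self-dual, and hence $\delta(K_x)=n/2$.

Write $g=(s,y)$, where $s$ is the coordinate along $x$. Outside an event of exponentially small probability, $|s|\le\|y\|$ and $\Pi_{K_x}g=\frac12(s+\|y\|)(1,y/\|y\|)$. Thus $E\|\Pi_{K_x}g-(g+x)/2\|^2=O(1)$. Up to errors $O(\sqrt n)$, this gives
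$$\Psi_{K_x,K_x}(c)=\tfrac n4(c+1),\qquad\Psi_{C_x,K_x}(c)=\tfrac n4\big(c+\sqrt{2/\pi}\big).$$
By (9), $\Sigma(K_x,K_x)/n\to1/2$ and $\Sigma(C_x,K_x)/n\to1/\pi$. Also $\Sigma(C_x,C_x)=n/4$. The limiting correlation in Proposition 7 is therefore $\sqrt8/\pi$. Two centered Gaussian variables with this correlation have the same sign with probability (30). ∎

## 4. Dependence of the Joint Probability on the Matrix

Formula (3) holds for every matrix in general position, so one might expect the same of (27). To test this we fix the matrix and randomize the vectors.

Let $x$ be uniform on $\{-1,1\}^n$. Obtain $x'$ by changing each sign independently with probability $\eta\le1/2$. Let $Q(A,\eta)$ be the probability, for fixed $A$, that both vectors are recovered. Write $\Phi_2(\lambda,\varrho)$ for the probability that two standard normal variables with correlation $\varrho$ are both at most $\lambda$.

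Our examples are the matrices

$$A_{ij}=s_{ij}\,16^{\,ij},\qquad s_{ij}\in\{-1,1\}. \tag{31}$$

They realize the oriented matroids of Lawrence and Weinberg [14]. The walk used in the proof below is the "top travel" of Ramírez Alfonsín [17].

**Proposition 10 Three Matrices with Different Joint Probabilities** *Let $n\to\infty$ and $(2m-n)/\sqrt n\to\lambda\in\mathbb R$.*

*(i) For every $A$ in general position, $p_{m,n}^2\le Q(A,\eta)\le p_{m,n}$ and $p_{m,n}-Q(A,\eta)=O(\eta\sqrt n)$.*

*(ii) For standard Gaussian $A$ and fixed $\eta$, $Q(A,\eta)\to\Phi_2(\lambda,R(1-2\eta))$ in probability.*

*(iii) Every matrix (31) is in general position. If all $s_{ij}=1$ and $\eta$ is fixed, then $Q(A,\eta)\to\Phi_2(\lambda,(1-2\eta)^2)$.*

*(iv) If the $s_{ij}$ are independent uniform signs and $\eta\sqrt n\to\infty$, then $Q(A,\eta)-p_{m,n}^2\to0$ in probability.*

**Proof:** (i) Let $\hat F(I)$ be the Fourier–Walsh coefficients of the indicator of recovery. Then $Q=\sum_I\hat F(I)^2(1-2\eta)^{|I|}$, which gives the first two bounds.

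Fix a coordinate $i$. By (2) and (3), exactly $2^{n-1}p_{m,n-1}$ sign patterns on the other coordinates have at least one recovered extension. The total number of recovered extensions is $2^np_{m,n}$. So the probability that $x$ is recovered, but ceases to be when $x_i$ is changed, equals
$$p_{m,n-1}-p_{m,n}=2^{-n+1}\binom{n-2}{m-1}=O(n^{-1/2}).$$
Change the selected signs one at a time. Each intermediate vector is uniform, and $\eta n$ signs change on average. A union bound finishes the proof.

(ii) By the law of large numbers and Proposition 8, $EQ$ has the stated limit. The second moment $EQ^2$ is the probability of recovering two independent pairs. The normalized inner products between the pairs tend to $0$, and $R(0)=0$. So Proposition 8 with $k=4$ shows that $EQ^2$ tends to the square of that limit.

(iii) Take $0=j_0<j_1<\dots<j_k=n$ with $k\le m$. Choose $r$ with
$$|r_i|=16^{-\sum_{1\le l<i}(j_l+1/2)}\quad(i\le k),\qquad r_i=0\quad(i>k).$$
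For $i<k$, the ratio $|r_{i+1}A_{i+1,j}|/|r_iA_{ij}|$ is at least $4$ if $j>j_i$, and at most $1/4$ otherwise. So on the block $j_{i-1}<j\le j_i$, the $i$-th term of $(A^Tr)_j$ outweighs all the others together. There $(A^Tr)_j$ has the sign of $r_is_{ij}$.

Given any $m$ columns, place one in each of $m$ blocks. All $2^m$ sign patterns then occur on these columns, so they are linearly independent.

Now extend the array $s_{ij}$ to $n$ rows, and define a walk by $\ell_1=1$ and

$$\ell_{j+1}=\ell_j+\tfrac12\big(1-x_jx_{j+1}s_{\ell_j,j}\,s_{\ell_j,j+1}\big). \tag{32}$$

If $\ell_n\le m$, take as blocks the intervals on which $\ell_j$ is constant. The product $x_js_{\ell_j,j}$ is constant on each block, so suitable signs for the $r_i$ give (2). For uniform $x$, the increments in (32) are independent fair bits. Hence exactly $2^np_{m,n}$ vectors have $\ell_n\le m$. By (3), these are all the recovered vectors.

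Let $\ell'$ be the walk of $x'$, and put $d_j=x_jx'_j$. Suppose that all $s_{ij}=1$. Given $d$, the pairs of increments of the two walks are independent, and the $j$-th pair has correlation $d_jd_{j+1}$. The average of these correlations tends to $(1-2\eta)^2$ in probability. The central limit theorem gives (iii).

(iv) Use independent uniform signs for the added rows as well. Reveal $x_j$, $d_j$ and column $j$ of the signs in order of $j$. After subtracting $1/2$, the increments of each walk are martingale differences with values $\pm1/2$. Their conditional covariance is zero unless $\ell_j=\ell'_j$.

The difference $\Delta_j=\ell_j-\ell'_j$ is an integer martingale with steps of size at most 1. So $|\Delta_j|$ has no drift away from $0$. It leaves $0$ exactly when $d_{j+1}\ne d_j$, which has conditional probability at least $\eta$. Hence
$$\eta\sum_{j<n}P(\Delta_j=0)\le E|\Delta_n|\le\sqrt n.$$
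The walks therefore coincide for $o_P(n)$ steps. By the martingale central limit theorem, their normalized endpoints converge to independent normal variables. Thus $EQ-p_{m,n}^2\to0$. Since $Q\ge p_{m,n}^2$ by (i), the claim follows from Markov's inequality. ∎

By (29), the limits in (ii), (iii) and (iv) are distinct for every fixed $0<\eta<1/2$. Parts (i) and (iv) show that $\sqrt n$ is the exact scale up to which general position alone controls the outcome. A random change of $o(\sqrt n)$ signs leaves the outcome unchanged with high probability, for every such matrix. For most matrices (31), a random change of larger order already makes the two outcomes asymptotically independent.

## 5. Numerical Values

Table 1 evaluates the limits in Proposition 10 at $\lambda=0$. The entries come from the formulas above, not from simulation.

**Table 1.** Limiting probability that both vectors are recovered when $m=n/2$ and $\rho=1-2\eta$. Each vector alone is recovered with probability $1/2$.

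| $\theta$ | $\rho$ | $R(\rho)$ | Gaussian | (31), all signs $+1$ | (31), random signs |
|---|---|---|---|---|---|
| $\pi/12$ | 0.393 | 0.128 | 0.270 | 0.275 | 0.250 |
| $\pi/6$ | 0.696 | 0.424 | 0.320 | 0.331 | 0.250 |
| $\pi/4$ | 0.880 | 0.720 | 0.378 | 0.391 | 0.250 |
| $\pi/3$ | 0.967 | 0.911 | 0.432 | 0.442 | 0.250 |

Expanding (4) at $\theta=\pi/2$ gives $1-R(\rho)\sim3(1-\rho)$ as $\rho\to1$. So for a Gaussian matrix, the limiting probability that the two outcomes differ is asymptotic to $\sqrt{12\eta}/\pi$ as $\eta\to0$. Changing one sign in a hundred reverses the outcome with probability about $0.11$.

## 6. Conclusion and Outlook

The number of sign vectors that the linear program (1) recovers is the same for all matrices in general position, but their arrangement in the cube is not. For Gaussian matrices, the outcomes for any fixed number of vectors are described in the limit by a Gaussian vector with covariance (4). Formula (9) gives the corresponding covariance for arbitrary cones, and so applies to other convex recovery programs with closed descent cones.

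Our proof gives no rate of convergence. It also relies on rotation invariance, and we do not know whether (4) holds for matrices with independent uniform $\pm1$ entries. Finally, Proposition 10 identifies the smallest possible limit of $Q(A,\eta)$ over matrices in general position. We leave open whether the matrix in part (iii) attains the largest.
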